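# Decomposable Markov Decision Processes with Random Permutation Dynamics: An Entropy Formula for the Fluid Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluid formulation of Bertsimas and Mišić (2016) bounds the value of a decomposable Markov decision process (MDP) by tracking its $M$ components one at a time. Its order-$k$ version tracks them $k$ at a time. The large-scale experiments in that paper use components whose transitions are random permutations. We determine the optimal value and the fluid bound on such instances in a limit of large components and discount factor close to one. The optimal value solves a convex program with one entropy constraint for each set of components, and the fluid bound solves the same program with only the constraints for single components. When the permutations vary with time and the horizon is long, the order-$k$ bound keeps exactly the constraints for sets of size at most $k$. So does approximate linear optimization with all basis functions of $k$ components. It follows that both hierarchies have worst-case ratio exactly $M/k$, already for stationary deterministic problems with two actions. For restless bandits that activate a fixed fraction of the arms, the limiting fluid bound exceeds the optimum by $\Theta(\log M)$ per period, while a policy that plans one arm at a time loses only $O(1)$.

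*Keywords:* dynamic programming; linear optimization hierarchies; restless bandits; entropy; random instances.

## 1. Introduction

Many control problems involve several components that have their own states and rewards but respond to one stream of decisions. The state space of such a *decomposable* MDP is exponential in the number $M$ of components, so its optimal value $J^*$ is rarely available. A policy is instead judged by its distance from a computable upper bound.

Bertsimas and Mišić (2016) obtain such a bound from a fluid linear optimization (LO) formulation. It follows the distribution of each component and requires all components to agree on the probability of each action in each period. They prove that it is at least as tight as approximate linear optimization (ALO) with an additive basis, and as two Lagrangian relaxations. They also propose formulations of order $k$, which follow $k$ components jointly. All of their large-scale experiments use one family of restless bandits, in which every transition matrix is a uniformly random permutation.

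When a policy falls short of the bound on these instances, how much of the shortfall is the fault of the bound? What does each additional order recover? We show that both questions have exact asymptotic answers.

The reason is a counting effect. A component with random transitions can earn more than its average reward only if the controller searches through exponentially many action sequences. High reward therefore consumes entropy. A set of components cannot consume more entropy than is carried by the actions it sees. The order-$k$ formulation detects this limit for sets of at most $k$ components and misses it for larger sets.

We make four contributions.

1. **The optimal value and the fluid bound.** We define convex programs with values $\Phi_1\ge\cdots\ge\Phi_M$. On stationary random permutation instances with $n$ states per component and $1\ll 1/(1-\beta)\ll\log n$, the optimal reward per period converges to $\Phi_M$. The fluid bounds, the ALO bound and the alternate Lagrangian bound all converge to $\Phi_1$ (Theorem 1).

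2. **Every order of the hierarchy.** Let $Z^{(k)}$ be the order-$k$ fluid bound. Let $Y^{(k)}$ be the best ALO bound obtainable from time-dependent basis functions of $k$ components. For time-varying permutations and $1/(1-\beta)\gg\log n$, we prove (Theorem 2)
$$(1-\beta)Y^{(k)}\to\Phi_k,\qquad (1-\beta)Z^{(k)}\to\Phi_k,\qquad k=1,\dots,M.$$

3. **The worst case.** With nonnegative rewards, $J^*\le Y^{(k)}\le Z^{(k)}\le (M/k)J^*$. We show that the factor $M/k$ is sharp even for $Y^{(k)}$, on one instance for all $k$ at once (Theorem 3).

4. **Restless bandits.** We reduce $\Phi_k$ to a scalar formula. On the benchmark of Bertsimas and Mišić, the limiting error of the fluid bound is between 2.5% and 5.7% for the values of $M$ they tested. With a fixed fraction of active arms, the error grows like $\log M$, and we give a policy whose loss stays bounded.

Section 2 reviews related work. Section 3 presents the model, the formulations and the policy. Section 4 states the main theorems, Section 5 applies them to bandits, and Section 6 concludes. All proofs are in the electronic companion that follows the references.

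## 2. Literature Review

Lagrangian bounds for restless bandits originate with Whittle (1988). Adelman and Mersereau (2008) and Brown and Zhang (2023) compare such bounds with the ALO bound of de Farias and Van Roy (2003). These papers, like Bertsimas and Mišić (2016), mainly compare first-order bounds with one another. We compare bounds of every order with $J^*$.

Bertsimas and Niño-Mora (2000) introduced a hierarchy of LO relaxations for restless bandits that is exact at its last level. Basis functions of several components are standard for factored MDPs (Guestrin et al. 2003) and in classical planning (Pommerening et al. 2017). We know of no earlier determination of all levels of such a hierarchy on a random ensemble, or of the worst-case ratio of $Y^{(k)}$.

A large literature studies first-order bounds as the number of arms grows. It includes Weber and Weiss (1990), Brown and Smith (2020), Zhang and Frazier (2021), Gast et al. (2021), Yan et al. (2024) and Hong et al. (2026). Typical gaps in total reward are of order $\sqrt M$, bounded, or exponentially small. Narasimha and Gast (2025) allow fully heterogeneous arms, under a synchronization assumption that permutations violate. We first let the individual components grow. The gap then has a different source and a different size.

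Our tools come from probability and information theory. For one component, our formula is the speed of a branching random walk (Kingman 1975, Biggins 1976), and the time-varying model is a random trellis code (Viterbi and Omura 1974). Constraints indexed by subsets appear in the multivariate covering lemma (El Gamal and Kim 2011) and in the nonhierarchical random energy model of Bolthausen and Kistler (2006). The latter is the closest antecedent of our formula for $J^*$.

Lemma EC.3 is a tree version of soft covering (Wyner 1975, Steinberg 1998), proved by the spine method (Lyons 1997, Hardy and Harris 2009). Using a planted distribution to deceive a relaxation is the idea behind pseudo-calibration (Barak et al. 2019). What we add is the exact correspondence between the order of a dynamic relaxation and the size of the sets whose entropy constraints it enforces.

## 3. Methodology

Section 3.1 defines the instances and Section 3.2 the two hierarchies. Section 3.3 introduces the entropy formulation, and Section 3.4 derives a policy from it.

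### 3.1. Problem Definition

There are $M\ge2$ components, each with state space $[n]=\{1,\dots,n\}$. A system action is a tuple $a=(a^1,\dots,a^M)$ from a finite set $\mathcal A$. Component $m$ responds only to its local action $a^m$. We assume that the set $\mathcal A^m$ of values taken by $a^m$ has at least two elements. For $S\subseteq[M]$, a superscript $S$ denotes restriction to the coordinates in $S$.

Two cases are of particular interest. In the *common-action* case, all coordinates of each action are equal. In the *bandit* case, $\mathcal A$ consists of the 0–1 vectors with exactly $K$ ones, where $1\le K<M$.

Fix continuous functions $\gamma^m_b:[0,1]\to[0,G]$ for $b\in\mathcal A^m$. In period $t$, component $m$ in state $j$ under local action $b$ earns
$$g^m_{jb}=\gamma^m_b(j/n)$$
and moves to $\sigma^m_{t,b}(j)$, where $\sigma^m_{t,b}$ is a permutation of $[n]$. Write $g_a(\mathbf j)=\sum_m g^m_{j^ma^m}$, and let $\sigma_{t,a}$ act coordinatewise on tuples of states. We consider two ensembles.

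- **Stationary:** the permutations do not depend on $t$, and are independent and uniform over $(m,b)$.
- **Time-varying:** the permutations are independent and uniform over $(m,t,b)$.

The family RSTLS.DET.SBR of Bertsimas and Mišić is the stationary bandit ensemble with $K=1$, $\gamma_1(u)=10u$ and $\gamma_0(u)=10u/M$.

The controller knows all the permutations. The initial state $\mathbf s$ is fixed independently of them, and $J^*$ is the optimal reward from $\mathbf s$ with discount factor $\beta$. We call a sequence of actions a *word*.

Limits are taken as $n\to\infty$ and $\beta=\beta_n\to1$, with $M$, $\mathcal A$ and $\gamma$ fixed. The horizon is *short* if $(1-\beta)\log n\to\infty$, and *long* if $(1-\beta)\log n\to0$. Logarithms are natural.

### 3.2. Higher-Order Formulations

Bertsimas and Mišić describe the order-$k$ fluid formulation in words, and we now write it out. For $|S|\le k$ and $\mathbf j\in[n]^S$, the variable $x^S_{\mathbf ja}(t)\ge0$ represents the probability that, in period $t$, the components in $S$ are in state $\mathbf j$ and action $a$ is taken.

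$$
\begin{aligned}
\text{maximize}\quad&\sum_{t\ge1}\sum_{m,j,a}\beta^{t-1}g^m_{ja^m}\,x^{\{m\}}_{ja}(t)\\
\text{subject to}\quad&\sum_a x^S_{\mathbf ja}(t+1)=\sum_a x^S_{\sigma_{t,a}^{-1}\mathbf j,\,a}(t),&&\forall S,\mathbf j,t,\\
&\sum_{j^m\in[n]}x^S_{\mathbf ja}(t)=x^{S\setminus\{m\}}_{\mathbf j^{S\setminus\{m\}},\,a}(t),&&\forall S,\ m\in S,\ \mathbf j^{S\setminus\{m\}},a,t,\\
&\sum_a x^S_{\mathbf ja}(1)=\mathbb I\{\mathbf j=\mathbf s^S\},&&\forall S,\mathbf j.
\end{aligned}\tag{1}
$$

Let $Z^{(k)}$ be its value. For $k=1$ this is their infinite fluid formulation, with $x^\emptyset_a(t)$ as the action probability.

Call a function on $[n]^M$ *$k$-local* if it is a sum of functions of at most $k$ coordinates each. The order-$k$ ALO formulation is

$$
\begin{aligned}
\text{minimize}\quad&V_1(\mathbf s)\\
\text{subject to}\quad&V_t(\mathbf j)\ge g_a(\mathbf j)+\beta V_{t+1}(\sigma_{t,a}\mathbf j),\qquad\forall\,\mathbf j,a,t,\\
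&V_1,V_2,\dots\text{ are $k$-local and uniformly bounded.}
\end{aligned}\tag{2}
$$

Let $Y^{(k)}$ be its infimum. Any bound certified by Bellman inequalities for $k$-local functions is at least $Y^{(k)}$, however those functions are found. Both formulations extend to arbitrary decomposable MDPs by replacing the permutations with transition probabilities.

**Proposition 1.** *For every decomposable MDP with bounded nonnegative rewards and every $k\in[M]$,*
$$J^*\le Y^{(k)}\le Z^{(k)}\le \frac Mk\,J^*.$$

In particular, both hierarchies are exact at $k=M$.

### 3.3. Entropy Formulation

Let $p$ be a probability vector on $\mathcal A$, and let $H_S(p)$ be the Shannon entropy of $a^S$ when $a\sim p$. Define
$$\Lambda^m_b(\theta)=\log\int_0^1e^{\theta\gamma^m_b(u)}\,du,\qquad \Lambda^m(p,\theta)=\sum_ap_a\Lambda^m_{a^m}(\theta),$$
$$I^m(p,y)=\sup_{\theta\ge0}\{\theta y-\Lambda^m(p,\theta)\}.$$
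The rate function $I^m(p,y)$ is the entropy per period that component $m$ consumes in order to earn $y$ per period. The order-$k$ entropy formulation optimizes over $p$ and $y\in[0,G]^M$:

$$
\begin{aligned}
\text{maximize}\quad&\sum_{m=1}^My_m\\
\text{subject to}\quad&\sum_{m\in S}I^m(p,y_m)\le H_S(p),\qquad\forall S\subseteq[M],\ |S|\le k.
\end{aligned}\tag{3}
$$

Let $\Phi_k$ be its value. Each $I^m$ is a supremum of linear functions of $(p,y)$, and each $H_S$ is continuous and concave. Problem (3) is therefore a convex program with a compact feasible set. It involves neither $n$ nor $\beta$.

### 3.4. Entropy-Based Policy

Fix $p>0$ and $\theta\in\mathbb R_+^M$. The rewards and entropy costs associated with this pair are
$$y_m=\partial_\theta\Lambda^m(p,\theta_m),\qquad r_m=\theta_my_m-\Lambda^m(p,\theta_m)=I^m(p,y_m).\tag{4}$$

Let $D\ge1$ and $L\ge2D$ be integers, and call periods $D+1,\dots,L-D$ the *core*. For a word $w\in\mathcal A^L$ that takes component $m$ through states $s^m_1,s^m_2,\dots$, put
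$$q^m_b(j)=\frac{e^{\theta_mg^m_{jb}}}{n^{-1}\sum_ie^{\theta_mg^m_{ib}}},\qquad f^m(w)=\prod_{t=D+1}^{L-D}q^m_{w^m_t}(s^m_t).\tag{5}$$
The weight $f^m$ favors words that are good for component $m$. It depends on $w$ only through the local word $w^m$.

**Algorithm 1** (Sequential planning).

1. For $m=1,\dots,M$ in turn, draw $w^m$ with probability proportional to
$$f^m(w)\prod_{t=1}^Lp\big(w^m_t\mid w^1_t,\dots,w^{m-1}_t\big).$$
2. Play $w_1,\dots,w_L$, and then continue arbitrarily.

The resulting actions always lie in $\mathcal A$. Given the conditional probabilities, step $m$ takes one backward and one forward pass over a single component, or $O(nL|\mathcal A^m|)$ operations. For a short horizon we choose
$$D=\lceil(1-\beta)^{-1/2}\rceil,\qquad(1-\beta)L\to\infty,\qquad L\le(1-\beta)^{-2},\qquad L=o(\log n).\tag{6}$$

**Proposition 2.** *Consider either ensemble with a short horizon. Suppose that for each $m$, either $\theta_m=0$ or $r_m<H_{[m]}(p)-H_{[m-1]}(p)$. Then $1-\beta$ times the expected reward of Algorithm 1 is at least $\sum_my_m-o(1)$.*

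As in successive encoding in information theory, each component uses the entropy left by its predecessors.

## 4. Comparison of Bounds

### 4.1. First-Order Bounds

Let $Z_T^*$, $Z^*_{\rm ALO}$ and $Z^*_{\rm ALR}$ be the finite fluid, additive ALO and alternate Lagrangian bounds of Bertsimas and Mišić (2016). Their Theorems 2 and 3 state that $Z_T^*\le Z^*_{\rm ALO}=Z^*_{\rm ALR}$ for all $T\ge1$. Aggregating the periods after $T$ in a solution of (1) gives $Z^{(1)}\le Z_T^*$.

**Theorem 1.** *In the stationary ensemble with a short horizon, the following limits hold in probability:*

*(a) $(1-\beta)J^*\to\Phi_M$;*

*(b) $(1-\beta)Z^{(1)}\to\Phi_1$ and $(1-\beta)Z^*_{\rm ALR}\to\Phi_1$.*

*Hence $(1-\beta)Z^*_{\rm ALO}\to\Phi_1$, and $(1-\beta)Z_T^*\to\Phi_1$ uniformly in $T$.*

The upper bounds come from counting words, and the lower bounds use the weights (5). The theorem shows that disaggregating time closes a vanishing part of the gap $\Phi_1-\Phi_M$. That gap is zero only if the coupling between components plays no role:

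**Corollary 1.** *Suppose each $\gamma^m_b$ attains its maximum on a set of measure zero. Then $\Phi_1=\Phi_M$ if and only if problem (3) with $k=1$ has an optimal solution under which $a^1,\dots,a^M$ are independent.*

### 4.2. Higher-Order Bounds

Our main result identifies every level of both hierarchies.

**Theorem 2.** *In the time-varying ensemble with a long horizon, for every $k\in[M]$,*
$$(1-\beta)Y^{(k)}\to\Phi_k\qquad\text{and}\qquad(1-\beta)Z^{(k)}\to\Phi_k$$
*in probability. In particular, $(1-\beta)J^*\to\Phi_M$.*

For the lower bound, we cut time into short blocks and plant high-reward trajectories for all $M$ components in each block. The system may be unable to follow these trajectories from one block to the next. However, if the constraints of order $k$ hold strictly, then any $k$ components look uniformly distributed at both ends of a block. A $k$-local value function cannot detect the discontinuity.

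The assumption of a long horizon cannot be removed.

**Proposition 3.** *In the common-action case with a short horizon, $(1-\beta)Z^{(2)}\to\Phi_M$ in probability, in either ensemble.*

Over a short horizon, the state of a component reveals all past actions, so pairs of components can verify that they received the same word. Over a long horizon this information is lost. Thus, in the time-varying common-action case, the second-order formulation is asymptotically exact for horizons well below $\log n$, and has limit $\Phi_2$ for horizons well above it.

### 4.3. Worst-Case Ratio

**Theorem 3.** *For every $M\ge2$ and $\varepsilon>0$, there is a stationary deterministic decomposable MDP with $M$ components, two actions and component rewards in $[0,1]$, such that $J^*>0$ and*
$$Z^{(k)}\ge Y^{(k)}\ge(1-\varepsilon)\frac Mk\,J^*\qquad\text{for all }k\in[M].$$

The proof applies Theorem 2 to rare rewards, for which the attainable reward is nearly proportional to the entropy consumed.

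When $k$ divides $M$, the ratio $M/k$ is also guaranteed by splitting the system into $M/k$ groups and adding their optimal values. In the worst case, then, the optimal use of all basis functions of $k$ components does no better than this split.

## 5. Application to Restless Bandit Problems

### 5.1. Entropy Model

Consider the bandit case, with active and passive reward functions $\gamma_1,\gamma_0$ common to all arms. Assume that $\gamma_1$ attains its maximum on a set of measure zero. Put $\alpha=K/M$ and
$$\Lambda=\alpha\Lambda_1+(1-\alpha)\Lambda_0,\qquad F(r)=\inf_{\theta>0}\frac{r+\Lambda(\theta)}\theta.\tag{7}$$
For $r>0$, the infimum is attained at the unique positive root $\theta(r)$ of $\theta\Lambda'(\theta)-\Lambda(\theta)=r$. The function $F$ is smooth there, with $F'(r)=1/\theta(r)$. Let $h_k$ be the entropy of $k$ coordinates of a uniformly random element of $\mathcal A$, with $h_0=0$.

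**Corollary 2.** *For every $k\in[M]$, $\Phi_k=M\,F(h_k/k)$.*

### 5.2. One Active Arm

For $K=1$, the total entropy available at order $k$ is
$$\frac{Mh_k}k=\log M+\frac{M-k}k\log\frac M{M-k}.$$
The true system has $\log M$ nats per period. The second term is entropy that the relaxation wrongly grants. It is below one nat at $k=1$ and decreases strictly to zero at $k=M$. Hence $\Phi_1>\Phi_2>\dots>\Phi_M$.

**Table 1.** Limiting values per period for the rewards of RSTLS.DET.SBR, from (7).

| $M$ | Optimum $\Phi_M$ | Second order $\Phi_2$ | Fluid $\Phi_1$ | $(\Phi_1-\Phi_M)/\Phi_1$ |
|---|---|---|---|---|
| 5 | 13.93 | 14.67 | 14.77 | 5.7% |
| 10 | 14.78 | 15.32 | 15.35 | 3.8% |
| 15 | 15.03 | 15.47 | 15.48 | 2.9% |
| 20 | 15.14 | 15.51 | 15.52 | 2.5% |

In the limit of Theorem 1, even an optimal policy would show the gaps in the last column. For their fluid policy with $T=10$ and $n=20$, Bertsimas and Mišić report 5.3%, 1.8%, 1.7% and 1.2%. Their parameters, $n\le20$ and $\beta=0.99$, are outside our short-horizon regime, so the comparison is only indicative.

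### 5.3. Many Active Arms

**Corollary 3.** *Fix $\alpha\in(0,1)$, $\gamma_0$ and $\gamma_1$, and let $\theta^*=\theta(h_1)$. As $M\to\infty$ with $\alpha M$ an integer:*

*(a) $\displaystyle \Phi_1-\Phi_M=\frac{\log\big(2\pi\alpha(1-\alpha)M\big)}{2\theta^*}+o(1)$;*

*(b) $\Phi_1-\Phi_k=O\big(M/(M-k+1)\big)$, uniformly in $k$;*

*(c) with $p$ uniform and a suitable $\theta$, the guarantee $\sum_m y_m$ of Proposition 2 is at least $\Phi_M-O(1)$.*

The fluid bound is thus too high by order $\log M$ per period, and even order $k=0.99M$ removes only a bounded amount of this error. Algorithm 1 comes within a constant of the optimum. Its conditional probability of activating an arm is simply the number of unused activations divided by the number of arms not yet planned.

## 6. Conclusion

On random permutation instances, the fluid formulation relaxes a specific resource, the entropy of the actions. Over long horizons with time-varying transitions, order $k$ enforces that resource constraint for groups of at most $k$ components. This yields exact limits for two hierarchies and their sharp worst-case ratio.

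Several cases remain open. We have not treated stationary permutations with a long horizon, where a component can exploit short cycles and we expect random limits. We have not determined the intermediate orders for bandits with a short horizon. Our results also do not give the limiting performance of the re-solving heuristic of Bertsimas and Mišić, although they identify the optimum against which it should be measured.

## References

Adelman D, Mersereau AJ (2008) Relaxations of weakly coupled stochastic dynamic programs. *Oper. Res.* 56(3):712–727.

Barak B, Hopkins S, Kelner J, Kothari PK, Moitra A, Potechin A (2019) A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48(2):687–735.

Bertsimas D, Mišić VV (2016) Decomposable Markov decision processes: A fluid optimization approach. *Oper. Res.* 64(6):1537–1555.

Bertsimas D, Niño-Mora J (2000) Restless bandits, linear programming relaxations, and a primal-dual index heuristic. *Oper. Res.* 48(1):80–90.

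Biggins JD (1976) The first- and last-birth problems for a multitype age-dependent branching process. *Adv. Appl. Probab.* 8(3):446–459.

Bolthausen E, Kistler N (2006) On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16(1):1–14.

Brown DB, Smith JE (2020) Index policies and performance bounds for dynamic selection problems. *Management Sci.* 66(7):3029–3050.

Brown DB, Zhang J (2023) On the strength of relaxations of weakly coupled stochastic dynamic programs. *Oper. Res.* 71(6):2374–2389.

de Farias DP, Van Roy B (2003) The linear programming approach to approximate dynamic programming. *Oper. Res.* 51(6):850–865.

El Gamal A, Kim Y-H (2011) *Network Information Theory* (Cambridge University Press).

Gast N, Gaujal B, Yan C (2021) LP-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

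Guestrin C, Koller D, Parr R, Venkataraman S (2003) Efficient solution algorithms for factored MDPs. *J. Artificial Intelligence Res.* 19:399–468.

Hardy R, Harris SC (2009) A spine approach to branching diffusions with applications to $L^p$-convergence of martingales. *Séminaire de Probabilités XLII* (Springer), 281–330.

Hong Y, Zhang X, Xie Q, Chen Y, Wang W (2026) Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

Kingman JFC (1975) The first birth problem for an age-dependent branching process. *Ann. Probab.* 3(5):790–801.

Lyons R (1997) A simple path to Biggins' martingale convergence for branching random walk. *Classical and Modern Branching Processes* (Springer), 217–221.

Narasimha D, Gast N (2025) Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097.

Pommerening F, Helmert M, Bonet B (2017) Higher-dimensional potential heuristics for optimal classical planning. *Proc. 31st AAAI Conf. Artificial Intelligence*.

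Steinberg Y (1998) Resolvability theory for the multiple-access channel. *IEEE Trans. Inform. Theory* 44(2):472–487.

Viterbi AJ, Omura JK (1974) Trellis encoding of memoryless discrete-time sources with a fidelity criterion. *IEEE Trans. Inform. Theory* 20(3):325–332.

Weber RR, Weiss G (1990) On an index policy for restless bandits. *J. Appl. Probab.* 27(3):637–648.

Whittle P (1988) Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A:287–298.

Wyner AD (1975) The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21(2):163–179.

Yan C, Wang W, Ying L (2024) Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

Zhang X, Frazier PI (2021) Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

---

# Electronic Companion

## EC.1. Proofs

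The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $\beta$, $L$ or $D$, and $n$ is taken sufficiently large. We write $f^S=\prod_{m\in S}f^m$. The symbol $\mathbb E_w$ averages over a word with independent letters of law $p$, while $\mathbb E$ averages over all randomness.

### EC.1.1. Proof of Proposition 1

Iterating the constraints of (2) along any policy gives $J^*\le Y^{(k)}$.

Next, truncate (2) after period $N$ by setting $V_{N+1}=0$. The dual of this finite LO problem maximizes the discounted reward over nonnegative measures $\mu_1,\dots,\mu_N$ on $[n]^M\times\mathcal A$. Its constraints say that, for $|S|\le k$, the marginals on $[n]^S\times\mathcal A$ satisfy the flow and initial constraints of (1). These marginals are automatically consistent. Continuing with a fixed action after period $N$ gives a feasible solution of (1). Since rewards are nonnegative, the truncated value is at most $Z^{(k)}$.

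A truncated solution $V$ extends to a solution of (2). Set $V_t=0$ for $t>N$, and add the constant $MG\beta^{(N+1-t)_+}/(1-\beta)$ to each $V_t$. Thus
$$Y^{(k)}\le(\text{truncated value})+\frac{MG\beta^N}{1-\beta}.\tag{EC.1}$$
Letting $N\to\infty$ gives $Y^{(k)}\le Z^{(k)}$.

Finally, let $x$ be feasible for (1) and let $|S|=k$. The variables $x^S$ are the state-action probabilities of a randomized policy that observes only $S$. The other components earn nonnegative rewards under that policy. Hence the components in $S$ contribute at most $J^*$ to the objective. Averaging over $S$ gives $(k/M)Z^{(k)}\le J^*$. ∎

### EC.1.2. Three Lemmas

Call $(p,\theta)$ *$k$-strict* if $p>0$ and the costs in (4) satisfy $\sum_{m\in S}r_m<H_S(p)$ whenever $1\le|S|\le k$.

**Lemma EC.1.** *For every $\varepsilon>0$, some $k$-strict pair has $\sum_my_m\ge\Phi_k-\varepsilon$.*

*Proof.* At the point with $p$ uniform and $y=0$, every $I^m$ vanishes and every $H_S$ with $S\neq\emptyset$ is positive. Mix an optimal solution of (3) with this point, giving the latter a small weight. We obtain a nearly optimal $(p,y')$ with $p>0$ and all constraints strict.

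Because $I^m(p,y_m')$ is finite, $y_m'\le\lim_{\theta\to\infty}\partial_\theta\Lambda^m(p,\theta)$. Fix a small $\eta>0$. If $y_m'-\eta\le\partial_\theta\Lambda^m(p,0)$, take $\theta_m=0$. Otherwise choose $\theta_m$ with $\partial_\theta\Lambda^m(p,\theta_m)=y_m'-\eta$. In both cases $y_m\ge y_m'-\eta$ and $r_m\le I^m(p,y_m')$. ∎

Fix a starting state. For each component, consider the states reached by all nonempty local words of length at most $L$. In the *tree model*, all these states are independent and uniform on $[n]$.

**Lemma EC.2.** *In either ensemble, these states can be coupled with the tree model so that, with probability at least $1-C^L/n$, the two families agree and no state is repeated within a component. The same holds for the states reached backward from a fixed state in period $L+1$.*

*Proof.* Reveal the states of a component in order of word length. Until a repetition occurs, each new state is the value of a permutation at a point where it has not been evaluated. Every state not yet seen then has conditional probability at least $1/n$. We may therefore use an independent uniform draw whenever that draw has not been seen before.

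Each component has at most $|\mathcal A|^{L+1}$ words, so the coupling fails with probability at most $M|\mathcal A|^{2L+2}/n$. For the backward statement, use the inverse permutations. ∎

In the tree model, $\mathbb Ef^m(w)=1$ for each fixed $w$. Weighting the law by $f^S(w)$ keeps all states independent. It changes the law of $s^m_t$ to $q^m_{w_t^m}/n$ for $m\in S$ and $t$ in the core. If $w_t\sim p$, then under this weighted law, convergence of Riemann sums gives
$$\text{mean of }g^m_{s^m_tw^m_t}=y_m+o(1),\qquad\text{mean of }\log q^m_{w^m_t}(s^m_t)=r_m+o(1).\tag{EC.2}$$
In the time-varying ensemble, the states along one fixed word have exactly their tree-model law.

**Lemma EC.3.** *Let $S$ and $B$ be disjoint sets of components such that*
$$\sum_{m\in S'}r_m<H_{S'\cup B}(p)-H_B(p)\qquad\text{for all nonempty }S'\subseteq S.$$
*Fix the state in period 1, and let $W=\mathbb E_w[f^S(w)\mid w^B]$. In the tree model and in both ensembles,*
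$$\mathbb E|W-1|\le Ce^{-cD}+C^L/n.$$
*The bound also holds if one letter of $w$ is set to a prescribed action, or if the state is fixed in period $L+1$ instead of period 1.*

*Proof.* Put $Q=\exp(G\max_m\theta_m)$, so that $1/Q\le q^m_b\le Q$ and $W\le Q^{ML}$. By Lemma EC.2 it suffices to treat the tree model, where $\mathbb EW=1$.

Let $\tilde{\mathbb E}$ denote expectation under the joint law of the word and the states, weighted by $f^S(w)$. Let $\mathcal F$ be generated by $w$ and the states along $w$. For $\zeta\in(0,1)$, Jensen's inequality gives
$$\mathbb EW^{1+\zeta}=\tilde{\mathbb E}W^\zeta\le\tilde{\mathbb E}\big[\tilde{\mathbb E}[W\mid\mathcal F]^\zeta\big].\tag{EC.3}$$

Write $W$ as the average of $f^S(w')$ over a copy $w'$ of $w$ that is conditionally independent given $w^B$. For $m\in S$, let $d_m$ be the length of the longest common prefix of $w^m$ and $w'^m$. Put
$$|d|=\max_{m\in S}d_m,\qquad S_t=\{m\in S:d_m\ge t\}.$$
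Let $q^m_t=q^m_{w^m_t}(s^m_t)$ in the core, and $q^m_t=1$ outside it.

After period $d_m+1$, the states of component $m$ along $w'$ are independent and uniform given $\mathcal F$. Their factors in $f^S(w')$ therefore average to one. Hence the conditional mean of $f^S(w')$ equals $1$ when $|d|<D$. In all cases it is at most
$$Q^M\prod_{t\le|d|}\ \prod_{m\in S_t}q^m_t,$$
where $Q^M$ accounts for the periods $d_m+1$.

Given $w$, the probability of a vector $d$ is at most $\prod_{t\le|d|}p(w_t^{S_t}\mid w_t^B)$. Setting $X_t(S')=p(w_t^{S'}\mid w_t^B)\prod_{m\in S'}q^m_t$, we obtain
$$\tilde{\mathbb E}[W\mid\mathcal F]\le1+Q^M\sum_{d:\,|d|\ge D}\ \prod_{t\le|d|}X_t(S_t).\tag{EC.4}$$

Under the weighted law, the variables $X_t$ are independent over $t$, and $|\log X_t|\le C$. By (EC.2), the hypothesis and $r_m\ge0$, we have $\tilde{\mathbb E}\log X_t(S')\le-c$ for every nonempty $S'\subseteq S$ and every $t$. For a small fixed $\zeta$, it follows that
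$$\tilde{\mathbb E}X_t(S')^\zeta\le1-c\zeta+C\zeta^2=:\rho<1.$$
Now combine (EC.3) and (EC.4), using subadditivity of $x\mapsto x^\zeta$:
$$\mathbb EW^{1+\zeta}\le1+C\sum_{i\ge D}(i+1)^M\rho^i\le1+Ce^{-cD}.$$

For $x\ge0$ we have $x^{1+\zeta}-1-(1+\zeta)(x-1)\ge\frac\zeta2(1-x)_+^2$. Since $\mathbb EW=1$,
$$\mathbb E|W-1|=2\,\mathbb E(1-W)_+\le Ce^{-cD}.$$

If the letter in period $t_0$ is prescribed, replace its conditional probability by one and use $X_{t_0}\le Q^M$. This changes only the constant.

If the final state is fixed, reverse time and use common suffixes. The two words then share the states of component $m$ in exactly the last $d_m$ periods. The last $D$ periods are outside the core, so the same estimates apply. ∎

### EC.1.3. Upper Bounds

**Lemma EC.4.** *Consider the time-varying ensemble with any $\beta\to1$, or the stationary ensemble with a short horizon. For every $\varepsilon>0$,*
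$$\mathbb P\big((1-\beta)Z^{(k)}>\Phi_k+\varepsilon\big)\to0.$$
*In the stationary case, the same holds for $Z^*_{\rm ALR}$ with $k=1$.*

*Proof.* For an infinite word $w$, let $p(w)$ and $y(w)$ be its discounted action frequencies and component rewards, multiplied by $1-\beta$.

A feasible solution of (1) similarly defines a pair $(p,y)$, and its objective value is $\sum_my_m/(1-\beta)$. For each $|S|\le k$, the variables $x^S$ are generated by a random word. Hence $(p,y^S)$ is a mixture of the pairs $(p(w),y^S(w))$.

The dual of the alternate Lagrangian relaxation (Bertsimas and Mišić 2016, problem (12)) has the same property for $k=1$. It selects one discounted occupation measure per component, subject to equal action frequencies.

A *test* consists of a set $S$ with $|S|\le k$, a vector $\theta\in\mathbb R_+^S$, and a positive probability vector $\pi$ on the values of $a^S$. It defines the linear function
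$$\ell(p,y)=\sum_{m\in S}\big(\theta_my_m-\Lambda^m(p,\theta_m)\big)+\sum_ap_a\log\pi(a^S).$$
The supremum of $\ell$ over $\theta$ and $\pi$ is $\sum_{m\in S}I^m(p,y_m)-H_S(p)$. So at each point of the compact set $\{(p,y):\sum_my_m\ge\Phi_k+\varepsilon\}$, some test is positive. By compactness, there are finitely many tests and a $\delta>0$ such that one of them exceeds $2\delta$ at each point of this set. By linearity, it suffices to prove for each fixed test that
$$\mathbb P\Big(\sup_w\ell(p(w),y(w))>2\delta\Big)\to0.\tag{EC.5}$$

Define
$$\xi_t=\sum_{m\in S}\big(\theta_mg^m_{s^m_tw^m_t}-\Lambda^m_{w^m_t}(\theta_m)\big)+\log\pi(w_t^S),\qquad\Xi_N=\sum_{t\le N}\xi_t.$$
Then $|\xi_t|\le C$, and summation by parts gives
$$\ell(p(w),y(w))=(1-\beta)\sum_t\beta^{t-1}\xi_t=(1-\beta)^2\sum_N\beta^{N-1}\Xi_N.$$

In the time-varying ensemble, the states along a fixed word are independent and uniform from period 2 on. For large $n$ and $t\ge2$, this gives $\mathbb Ee^{\xi_t}\le e^{\delta/2}\pi(w_t^S)$.

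Let $E_N$ be the event that $\Xi_N>\delta N$ for some word. Markov's inequality and a union bound over the restricted words $w^S$ give $\mathbb P(E_N)\le Ce^{-\delta N/2}$. Moreover,
$$\sup_w\ell(p(w),y(w))\le\delta+C(1-\beta)^2\sum_NN\,\mathbb I\{E_N\}.$$
The last term has expectation $O((1-\beta)^2)$, which proves (EC.5).

In the stationary ensemble, choose $L$ as in (6). Dropping the periods after $L$ changes the supremum by at most $C\beta^L=o(1)$. By Lemma EC.2, the truncated suprema in the two ensembles can be coupled to agree with probability tending to one. ∎

The normalized values lie in $[0,MG]$. Given Lemma EC.4, convergence in probability therefore follows from a matching lower bound on the expectation. We use this fact in both main proofs.

### EC.1.4. Proof of Theorem 1

Choose $D$ and $L$ as in (6), so that $L(e^{-cD}+C^L/n)\to0$. Let $\Gamma^m(w)\in[0,G]$ be $1-\beta$ times the discounted reward of component $m$ in the first $L$ periods. The core has normalized discount weight $\beta^D-\beta^{L-D}\to1$. By (EC.2) and Lemma EC.2,
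$$\mathbb E\big[f^S(w)\Gamma^m(w)\big]\ge y_m-o(1)\qquad\text{for }m\in S.\tag{EC.6}$$

*Part (a).* Take an $M$-strict pair and let $W=\mathbb E_wf^{[M]}$. No word earns more than $J^*$, so
$$(1-\beta)J^*\,W\ge\mathbb E_w\Big[f^{[M]}\sum_m\Gamma^m\Big].$$
Lemma EC.3 gives $\mathbb E|W-1|\to0$. With (EC.6), this yields $(1-\beta)\mathbb EJ^*\ge\sum_my_m-o(1)$. Now apply Lemmas EC.1 and EC.4, recalling that $J^*=Z^{(M)}$.

*Part (b).* Take a $1$-strict pair and fix $\delta>0$. Let $E$ be the event that
$$\mathbb E_w[f^m\mid w_t=a]\le1+\delta\qquad\text{for all }m,\ t\le L,\ a\in\mathcal A.$$
By Lemma EC.3 and a union bound, $\mathbb P(E)\to1$.

On $E$, the measure $\nu^m=p^{\otimes L}f^m/(1+\delta)$ satisfies $\nu^m(w_t=a)\le p_a$. For each $t$, the deficits $p_a-\nu^m(w_t=a)$ sum over $a$ to the same number, $1-\nu^m(\mathcal A^L)$. Add to $\nu^m$ a multiple of a product measure that has these deficits as its marginals. After period $L$, use independent letters of law $p$.

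Each component now has a random word in which every letter has law exactly $p$. The resulting state-action probabilities, with $x^\emptyset_a(t)=p_a$, are feasible for (1) with $k=1$. Hence
$$(1-\beta)Z^{(1)}\ge\frac{\mathbb I\{E\}}{1+\delta}\sum_m\mathbb E_w[f^m\Gamma^m].$$
Removing the indicator changes the expectation by at most $G\sum_m\big(\mathbb P(E^c)+\mathbb E|\mathbb E_wf^m-1|\big)=o(1)$.

Apply (EC.6) and Lemma EC.1, and let $\delta\to0$. This gives $\liminf(1-\beta)\mathbb EZ^{(1)}\ge\Phi_1$. Lemma EC.4 and $Z^{(1)}\le Z^*_{\rm ALR}$ complete the proof. ∎

### EC.1.5. Proof of Theorem 2

Fix a $k$-strict pair. By Proposition 1 and Lemmas EC.1 and EC.4, it suffices to prove
$$(1-\beta)\,\mathbb EY^{(k)}\ge\sum_my_m-o(1).$$
In this proof, set $L=\lceil\sqrt{\log n}\,\rceil$, $D=\lceil\sqrt L\,\rceil$ and $\eta=(\log n)^{-3}$.

We use the orthogonal decomposition $u=\sum_{S\subseteq[M]}u_S$ of a function on $[n]^M$. Here $u_S$ depends only on the coordinates in $S$ and has mean zero in each of them. If $u$ is $k$-local, then $u_S=0$ for $|S|>k$. Inclusion–exclusion gives $\|u_S\|_\infty\le2^{|S|}\|u\|_\infty$.

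**Step 1: A planted measure on a block.** For a block of $L$ consecutive periods, define a measure on starting states and words by
$$\mu(\mathbf j,w)=n^{-M}p^{\otimes L}(w)\prod_mf^m(j^m,w),$$
where we now display the starting state in (5). Let $\mu^{\rm in}$ and $\mu^{\rm out}$ be the induced measures on the states before and after the block.

Call the block *good* if, for every $|S|\le k$, the $S$-marginals of both measures are within $\eta$ of uniform in $\ell_1$. For $S=\emptyset$, this means that the total mass is within $\eta$ of one.

Put $\bar f^m(w)=n^{-1}\sum_jf^m(j,w)$. Relative to the uniform law, the $S$-marginal of $\mu^{\rm in}$ has density
$$\mathbb E_w\Big[f^S(\mathbf j,w)\prod_{m\notin S}\bar f^m(w)\Big].\tag{EC.7}$$

Under a fixed word, two distinct starting states occupy a uniformly random pair of distinct states in each core period, independently over periods. For $q=q^m_b$, the mean of $q(i)q(i')$ over such pairs is
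$$\frac{n^2-\sum_iq(i)^2}{n(n-1)}\le1.$$
Thus the summands of $\bar f^m(w)$ have mean one and nonpositive covariances. It follows that $\operatorname{Var}\bar f^m(w)\le Q^{2L}/n$.

Replacing each $\bar f^m$ by one therefore changes (EC.7) by at most $C^L/\sqrt n$ in mean absolute value. By Lemma EC.3, the expected $\ell_1$ distance from uniform is at most
$$Ce^{-cD}+C^L/\sqrt n=o(\eta).$$
Each word maps starting states bijectively to final states. Indexing trajectories by their final states gives the same bound for $\mu^{\rm out}$. Hence a block is good with probability tending to one.

Let $\Gamma$ be the integral under $\mu$ of the undiscounted reward in the block. By (EC.2), $\mathbb E\Gamma\ge(L-2D)(\sum_my_m-o(1))$. Also, $\Gamma$ is at most $LMG$ times the mass of $\mu$, and this mass tends to one in $L^1$. Therefore
$$\mathbb E\big[\Gamma\,\mathbb I\{\text{good}\}\big]\ge L\Big(\sum_my_m-o(1)\Big).\tag{EC.8}$$

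**Step 2: Connectivity.** We claim that for $R=\lceil C\log n\rceil$, with probability tending to one, every system state can reach every system state in $R$ given consecutive periods.

Let $(P_tu)(\mathbf j)=\sum_ap_au(\sigma_{t,a}\mathbf j)$. This operator preserves each subspace in the orthogonal decomposition. If $a^m\ne a'^m$ for some $m\in S$, then averaging over $\sigma^m_{t,a^m}$ gives
$$\mathbb E\langle u_S\circ\sigma_{t,a},\,u_S\circ\sigma_{t,a'}\rangle=0.$$
Hence, for $u$ of mean zero,
$$\mathbb E\|P_tu\|_2^2\le\kappa\|u\|_2^2,\qquad\kappa=\max_m\mathbb P(a^m=a'^m)<1,$$
where $a,a'$ are independent with law $p$.

Apply this $R$ times to each centered indicator of a state. The squared deviations of the entries of $P_1\cdots P_R$ from $n^{-M}$ have expected sum at most $n^M\kappa^R$. A zero entry contributes $n^{-2M}$ to this sum. So a zero entry exists with probability at most $n^{3M}\kappa^R$, which tends to zero for large $C$.

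**Step 3: Joining the blocks.** Divide time into *rounds*, each consisting of $R$ periods followed by $N$ blocks. Since the horizon is long, we can choose $N$ so that
$$\frac R{NL}\to0,\qquad(1-\beta)(R+NL)\to0,\qquad N\le(\log n)^2.$$
Call a round *connected* if its first $R$ periods have the property in Step 2.

Let $V$ be any feasible solution of (2), and put $U_t=\beta^{t-1}V_t$. Let $\underline U_t$ be the minimum of $U_t$ and $\bar U_t$ its uniform average. Both are nonincreasing in $t$, because rewards are nonnegative and a fixed action permutes the states. Both tend to zero.

Consider a connected round that starts in period $t_0$, with the next round starting in period $t_1$. Let $\Delta=\underline U_{t_0}-\underline U_{t_1}$. For $t_0+R\le t\le t_1$, every state in period $t$ is reachable from a minimizer of $U_{t_0}$. Hence the $k$-local function $U_t-\underline U_{t_1}$ takes values in $[0,\Delta]$.

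Suppose a good block starts or ends at such a $t$. By the orthogonal decomposition, the integral of this function under $\mu^{\rm in}$ or $\mu^{\rm out}$, respectively, differs from its uniform average by at most
$$\sum_{|S|\le k}2^{|S|}\eta\Delta\le3^M\eta\Delta.$$
For a good block starting at $t$, sum the constraints of (2) along each trajectory and integrate under $\mu$. This gives
$$\bar U_t-\bar U_{t+L}\ge\beta^{t_1}\Gamma-2\cdot3^M\eta\Delta.$$

For any other block, the left side is nonnegative. The left sides sum over the round to at most $\Delta$. Therefore
$$\Delta\ \ge\ \frac{\beta^{t_1}\,\mathbb I\{\text{connected}\}}{1+2\cdot3^M\eta N}\sum_{\text{blocks}}\Gamma\,\mathbb I\{\text{good}\}.\tag{EC.9}$$
This inequality also holds for a round that is not connected, since $\Delta\ge0$.

The right side of (EC.9) does not depend on $V$. The values $\Delta$ sum over all rounds to $\underline U_1\le V_1(\mathbf s)$. So the sum of the right sides is a lower bound on $Y^{(k)}$.

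Connectivity is independent of the blocks, and $\eta N\to0$. Taking expectations and using (EC.8),
$$(1-\beta)\,\mathbb EY^{(k)}\ge(1-\beta)NL\sum_{i\ge1}\beta^{1+i(R+NL)}\Big(\sum_my_m-o(1)\Big)=\sum_my_m-o(1).\qquad∎$$

### EC.1.6. Proofs of Propositions 2 and 3

*Proposition 2.* By Lemma EC.2, we may work in the tree model. The normalizing constant in step $m$ is $W_m=\mathbb E_w[f^m\mid w^{[m-1]}]$. If $\theta_m=0$, then $W_m=1$. Otherwise Lemma EC.3, with $S=\{m\}$ and $B=[m-1]$, gives $\mathbb E|W_m-1|\to0$.

The output of the algorithm has density $\prod_m(f^m/W_m)$ relative to $p^{\otimes L}$. We have
$$f^{[M]}-\prod_m\frac{f^m}{W_m}=\sum_m\Big(\prod_{i<m}f^i\Big)\Big(f^m-\frac{f^m}{W_m}\Big)\prod_{i>m}\frac{f^i}{W_i}.$$
Take the absolute value of the $m$th term. Integrating over $w^M,\dots,w^{m+1}$ removes the last product. Integrating over $w^m$ turns the middle factor into $|W_m-1|$. Averaging over the states of components $i<m$, which do not enter $W_m$, removes the first product.

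The expected $L^1$ distance between the two densities is thus at most $\sum_m\mathbb E|W_m-1|=o(1)$. The claim follows from (EC.6) with $S=[M]$. ∎

*Proposition 3.* Choose $L$ as in (6). By Lemma EC.2, with probability tending to one, the state of each component in period $L+1$ determines the first $L$ actions.

In a feasible solution of order two, each $x^{\{m,m'\}}$ is generated by a random word. The law of its first $L$ letters is determined by $x^{\{m\}}(L+1)$, and also by $x^{\{m'\}}(L+1)$. All pairs therefore use the same law, so
$$(1-\beta)J^*\le(1-\beta)Z^{(2)}\le(1-\beta)J^*+MG\beta^L.$$
Now apply Theorem 1(a), whose proof works in both ensembles. ∎

### EC.1.7. Proof of Theorem 3

Take the common-action case with two actions and $\gamma^m_b(u)=(1-u/\delta)_+$, where $\delta\in(0,1)$. For every $m$ and $p$,
$$\Lambda^m(p,\theta)=\Lambda(\theta)=\log\Big(1-\delta+\delta\,\frac{e^\theta-1}\theta\Big).$$
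In (3), the uniform $p$ is optimal and gives $H_S=\log2$ for all nonempty $S$. By symmetry and convexity we may take the $y_m$ equal. Hence
$$\Phi_k=M\,F\Big(\frac{\log2}k\Big),\qquad F(r)=\inf_{\theta>0}\frac{r+\Lambda(\theta)}\theta.$$

Let $\lambda=\log(1/\delta)$. We claim that $\lambda F(r)\to r$ as $\delta\to0$, for each $r>0$. Taking $\theta=\lambda$ gives $\lambda F(r)\le r+1/\lambda$.

For the reverse inequality, fix $\eta>0$. If $\theta\le(1+\eta)\lambda$, the ratio defining $F$ is at least $r/((1+\eta)\lambda)$. For larger $\theta$, it is at least $\Lambda(\theta)/\theta$. This quantity is nondecreasing in $\theta$, and its value at $(1+\eta)\lambda$ tends to $\eta/(1+\eta)>0$. The claim follows.

Consequently $\Phi_k/\Phi_M\to M/k$ for every $k$. Fix $\delta$ small. By Theorem 2, some realization of the time-varying ensemble has $J^*>0$ and
$$Y^{(k)}\ge(1-\varepsilon/2)\frac MkJ^*\qquad\text{for all }k.$$

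To make this instance stationary, include the period in the state of each component. After period $N$, send every component to an absorbing state with zero reward. This does not increase $J^*$, and keeps it positive for large $N$.

Take any feasible solution of (2) for the new instance. It is nonnegative, because it dominates the optimal value function. Restricting $V_t$ to the states whose clocks all equal $t$ therefore gives a feasible solution of the truncated problem for the old instance. By (EC.1), the new value of $Y^{(k)}$ is at least the old value minus $M\beta^N/(1-\beta)$. Taking $N$ large completes the proof. ∎

### EC.1.8. Proofs of Corollaries 1–3

*Corollary 1.* The cost $r_m$ in (4) is an average of the relative entropies of the densities proportional to $e^{\theta_m\gamma^m_b}$. As $\theta_m\to\infty$, these densities concentrate on sets of vanishing measure, so $r_m\to\infty$. Thus $I^m(p,\cdot)$ increases continuously to infinity on its domain. It follows that every singleton constraint is tight at an optimum of (3) with $k=1$.

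Suppose $\Phi_1=\Phi_M$. An optimum for $k=M$ is then also optimal for $k=1$, so $\sum_mH_{\{m\}}(p)\le H_{[M]}(p)$. This forces independence. Conversely, under independence every constraint of (3) is a sum of singleton constraints. ∎

*Corollary 2.* Average an optimum of (3) over all permutations of the arms. By convexity, this gives an optimum with $p$ uniform and all $y_m$ equal to some $y$. The constraints become $I^1(p,y)\le h_i/i$ for $i\le k$.

The increments $h_i-h_{i-1}$ are conditional entropies, and they are nonincreasing by exchangeability. So $h_i/i$ is nonincreasing, and only $i=k$ matters. Finally, $I^1(p,y)\le r$ if and only if $y\le F(r)$. ∎

*Corollary 3.* The value $h_1$ and the function $F$ do not depend on $M$. Stirling's formula gives
$$Mh_1-h_M=Mh_1-\log\binom M{\alpha M}=\tfrac12\log\big(2\pi\alpha(1-\alpha)M\big)+o(1).$$
Expanding $F$ at $h_1$ yields
$$\Phi_1-\Phi_M=\frac{Mh_1-h_M}{\theta^*}+O\Big(\frac{\log^2M}M\Big),$$
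which proves (a).

Let $e_m=h_1-(h_m-h_{m-1})\in[0,h_1]$. Let $\hat\alpha_m$ be the conditional probability that arm $m$ is active, given the actions of the first $m-1$ arms. Then $e_m$ is the expected relative entropy of Bernoulli$(\hat\alpha_m)$ from Bernoulli$(\alpha)$. Bounding relative entropy by chi-square divergence and using the hypergeometric variance,
$$e_m\le\frac{\operatorname{Var}\hat\alpha_m}{\alpha(1-\alpha)}=\frac{m-1}{(M-1)(M-m+1)}\le\frac1{M-m+1}.$$
Hence $h_1-h_k/k=k^{-1}\sum_{m\le k}e_m\le1/(M-k+1)$. Since $h_k/k\ge h_M/M\to h_1$ and $F$ is Lipschitz near $h_1$, part (b) follows.

For (c), choose $\theta_m$ so that $r_m$ is just below $h_1-e_m$, taking $\theta_m=0$ if this number is zero. Then $y_m=F(r_m)$, so the guarantee of Proposition 2 is arbitrarily close to $\sum_mF(h_1-e_m)$.

The function $F$ is bounded on $[0,h_1]$ and smooth near $h_1$. There is therefore a constant $C'$, independent of $M$, such that $F(h_1-e)\ge F(h_1)-e/\theta^*-C'e^2$ for all $e\in[0,h_1]$. Using $\sum_me_m=Mh_1-h_M$ and $\sum_me_m^2\le\pi^2/6$, we obtain
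$$\sum_mF(h_1-e_m)\ge\Phi_1-\frac{Mh_1-h_M}{\theta^*}-\frac{C'\pi^2}6=\Phi_M-O(1).\qquad∎$$
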